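# The Memory Cost of Removing the Local Clock from Average Reward Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy differential temporal difference (TD) learning converges when its learning rates use a local clock, that is, state visit counts. Without the clock it can diverge. We ask whether any algorithm of the same type avoids this. We consider all linear semi-gradient algorithms that keep $k$ numbers per state and $m$ shared scalars, with any lookahead and with coefficients tuned to the number of states $N$. Under two mild conditions, every such algorithm diverges on some ergodic tabular problem unless $k=\Omega(\max\{N/m,\sqrt N\})$. For fixed $k$ and large $N$, an arbitrarily small imbalance in the visit frequencies causes divergence. Conversely, $O(N\log^2N)$ copies of differential TD, run at different speeds with one shared reward-rate estimate, converge almost surely on every ergodic problem and for every step-size ratio. With a bounded number of shared scalars, removing the clock therefore costs a factor $\tilde\Theta(N)$ in memory within this class.

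## 1 Introduction

Differential TD (Wan et al., 2021) is a basic method for off-policy evaluation under the average reward criterion. It stores one value per state and one estimate of the reward rate, and it moves both along the TD error. A parameter $\eta$ sets the ratio of the two learning rates. The original convergence proof indexes the learning rate by the number of visits to the current state. Implementations omit this local clock.

Blaser et al. (2026) studied the algorithm as implemented. They proved convergence on-policy, and off-policy when $\eta$ is below a threshold that depends on the unknown problem. Antrobius and Zhang (2026) then gave a problem on which the mean dynamics are unstable for an interval of $\eta$.

That example concerns one update rule, and many repairs suggest themselves. One could shrink $\eta$ with the number of states, lengthen the lookahead, filter the reward-rate estimate, or add momentum or a target table. Discounted tabular TD converges off-policy with one table and no clock, so one might expect some repair to work. We therefore ask:

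> *What does an average reward TD algorithm need in order to converge on every problem without a local clock?*

For linear semi-gradient algorithms, it needs a great deal of memory. This paper makes two contributions.

First, we give an algorithm of this type that always converges. It runs $O(N\log^2N)$ copies of differential TD at fixed, geometrically spaced speeds, and the copies share one reward-rate estimate. It depends on the problem only through $N$, and it works for every $\eta>0$.

Second, we prove that this memory is necessary up to the logarithmic factor. An algorithm with a bounded number of shared scalars needs $\Omega(N)$ tables, which is as much memory as the transition matrix. Even with arbitrarily many shared scalars it needs $\Omega(\sqrt N)$ tables. This rules out all the repairs above.

The lower bound rests on one observation. Undiscounted values drift unless shared scalars cancel the drift, and on a slowly mixing chain those scalars see the tables only through two weighted sums. We construct a chain with a growing oscillation that contributes nothing to the observed parts of either sum.

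## 2 Background

We write $e$ for the all-one vector and $\|\cdot\|$ for the maximum norm and its operator norm. A matrix is *Hurwitz* if all its eigenvalues have negative real part, and *unstable* if some eigenvalue has positive real part. A *generator* is a real matrix with nonnegative off-diagonal entries and zero row sums. We say that zero is *semisimple* for a matrix if its kernel meets its range only at the origin.

Consider a finite Markov decision process (MDP) with state space $\mathcal S$ of size $N\ge2$. A behavior policy $\mu$ generates $S_0,A_0,R_1,S_1,\dots$. Throughout, its chain is irreducible and aperiodic, and $\mu$ covers the target policy $\pi$. We write $d>0$ for the stationary distribution of $\mu$, and we set $D=\operatorname{diag}(d)$ and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$.

Let $P$ and $r$ be the transition matrix and reward vector of $\pi$. The problem is *ergodic* if $P$ is irreducible and aperiodic. In that case $P$ has a stationary distribution $d_\pi$, the reward rate is $\bar J_\pi=d_\pi^\top r$, and the solutions of
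$$v=r-\bar J_\pi e+Pv$$
form a line $\mathcal V_*=\{v_\pi+ce:c\in\mathbb R\}$. Policy evaluation asks for a point of $\mathcal V_*$.

Every triple $(P,d,r)$ with $d>0$ comes from an MDP, by a construction of Antrobius and Zhang (2026). Take $0<\kappa<\min_sd_s$ and two actions with kernels $P$ and $(ed^\top-\kappa P)/(1-\kappa)$. The target policy always takes the first action, and the behavior policy takes it with probability $\kappa$.

## 3 Semi-Gradient Temporal Difference Learning

**Definition 3.1.** A *linear semi-gradient algorithm* stores $k$ tables, written $x(s)\in\mathbb R^k$, and $m\ge1$ shared scalars, written $y\in\mathbb R^m$. Its $t$-th update changes only $x(S_t)$ and $y$:
$$\begin{pmatrix}\Delta x(S_t)\\ \Delta y\end{pmatrix}=\alpha_t\,\rho_t\cdots\rho_{t+n-1}\Big(\sum_{j=0}^nM_j\,x(S_{t+j})+Wy+\sum_{j=1}^nq_jR_{t+j}\Big).\tag{1}$$
The lookahead $n$, the real matrices $M_j,W$ and the real vectors $q_j$ are arbitrary. They may depend on $N$, but on nothing else about the problem.

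The $n$-step differential TD of Blaser et al. (2026) has $k=m=1$. Per-state momentum and target tables updated at the visited state add tables. Linear filters on the reward-rate estimate add shared scalars. The sum of a table can also be maintained as a shared scalar, which gives relative value iteration with the mean as reference.

Define polynomials, and split each object into its first $k$ and last $m$ rows:
$$M(z)=\sum_jM_jz^j=\begin{pmatrix}\Phi(z)\\ \Psi(z)\end{pmatrix},\qquad W=\begin{pmatrix}B\\ H\end{pmatrix},\qquad q(z)=\sum_jq_jz^{j-1}=\begin{pmatrix}\beta(z)\\ \gamma(z)\end{pmatrix}.$$
Matrices of size $N\times N$ act on the state index, so that $[M(P)x]_s=\sum_jM_j(P^jx)_s$. The mean ODE of (1) is
$$\begin{aligned}\dot x_s&=d_s\big([\Phi(P)x]_s+By+[\beta(P)r]_s\big),\\ \dot y&=\textstyle\sum_sd_s\big([\Psi(P)x]_s+Hy+[\gamma(P)r]_s\big).\end{aligned}\tag{2}$$
We write $\mathcal A(P,d)$ for the matrix of its linear part.

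Our positive result concerns the following member of the class, which we call *multirate differential TD*. Let $U=U_0\log N$, where $U_0$ is a sufficiently large absolute constant, and let $h=1/(NU)$. For each integer $j$ with $|jh|\le U$, keep a table $v^j$ and set
$$\theta_j=e^{jh},\qquad w_j=h\,\theta_j^{1/2}e^{-\theta_j}.$$
There are $O(N\log^2N)$ tables and one shared scalar $J$. The updates are
$$\begin{aligned}\delta^j_t&=R_{t+1}-J_t+v^j_t(S_{t+1})-v^j_t(S_t),\\ v^j_{t+1}(S_t)&=v^j_t(S_t)+\theta_j^{-1}\alpha_t\rho_t\delta^j_t,\\ J_{t+1}&=J_t+\eta\,\alpha_t\rho_t\textstyle\sum_jw_j\delta^j_t.\end{aligned}\tag{3}$$

## 4 Convergence of Semi-Gradient Temporal Difference Learning

We use the following assumptions.

**Assumption 4.1 (Global clock).** $\alpha_t=C_1(t+C_2)^{-C_3}$ with $C_1,C_2>0$ and $C_3\in(1/2,1]$.

**Assumption 4.2 (Correct fixed point).** There is $c\in\mathbb R^k$ such that, on every ergodic problem, (2) has an equilibrium, each table at equilibrium is unique up to an additive constant, and $(c^\top x_s)_{s}\in\mathcal V_*$ at equilibrium.

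**Assumption 4.3 (No growth when idle).** If $P=I$, $r=0$ and $d$ is uniform, then all solutions of (2) are bounded.

Assumption 4.2 says that the algorithm has a well-defined target that solves the evaluation problem. An algorithm that violates Assumption 4.3 already has divergent mean dynamics on a problem with no rewards and a target policy that never moves. Differential TD satisfies both assumptions for all $\eta$ and $n$.

Call an algorithm *universally convergent* if its iterates converge almost surely on every ergodic problem with $N$ states, from every initial point, for all learning rates in Assumption 4.1. Let $k_*(N,m)$ be the least number of tables in a universally convergent algorithm that has at most $m$ shared scalars and satisfies Assumptions 4.2 and 4.3.

**Theorem 4.4.** *There are absolute constants $c_0,C_0>0$ such that, for all $N\ge2$ and $m\ge1$,*
$$c_0\max\{N/m,\sqrt N\}\le k_*(N,m)\le C_0N\log^2N.$$

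The upper bound is Corollary 4.7, and the lower bound follows from Corollary 4.13.

### 4.1 Many Tables Suffice

We start with a resolvent bound that depends only on the number of states. Its proof is a quantitative form of the polygon argument of Dmitriev and Dynkin (1946).

**Lemma 4.5.** *Let $K$ be an $N\times N$ generator. If $\lambda\ne0$ and $|\arg\lambda|\le\frac\pi2+\frac1{14N}$, then $\lambda-K$ is invertible and $\|\lambda(\lambda-K)^{-1}\|\le14N$.*

*Proof.* We first prove the bound $7N$ on the imaginary axis. By scaling and conjugation, take $\lambda=i$. Let $\|x\|=1$, $g=(i-K)x$ and $\xi=\|g\|$. We must show that $\xi\ge1/(7N)$, so we may assume $2\pi\xi<1$.

Let $f(\phi)=\max_s\operatorname{Re}(e^{-i\phi}x_s)$ be the support function of the convex hull of the points $x_s$. The circle splits into at most $N$ arcs, on each of which a single $s$ attains the maximum. On such an arc, $\operatorname{Re}(e^{-i\phi}(Kx)_s)\le0$, and therefore
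$$f'(\phi)=-\operatorname{Re}\big(e^{-i\phi}((Kx)_s+g_s)\big)\ge-\xi.$$
Since $f$ is periodic with maximum $1$, it follows that $f\ge1-2\pi\xi$.

Inside each arc, $f''=-f$. Hence $f'\ge-\xi+(1-2\pi\xi)u$ at distance $u$ from the right end of the arc. The squared arc lengths sum to at least $4\pi^2/N$, so integration around the circle gives
$$0\ge-2\pi\xi+(1-2\pi\xi)\,2\pi^2/N.$$
Thus $\xi\ge\pi/(N+2\pi^2)\ge1/(7N)$.

The rational function $\lambda(\lambda-K)^{-1}$ is bounded on the imaginary axis and at infinity. By Gershgorin's theorem it has no pole with positive real part. The maximum principle extends the bound $7N$ to the right half-plane. Every remaining $\lambda$ lies within $|\lambda|/(14N)$ of $\pm i|\lambda|$, and a Neumann series gives the bound $14N$. ∎

Let $\mathcal C$ be the subspace on which every table is constant and $J=0$.

**Theorem 4.6.** *On every ergodic problem and for every $\eta>0$, the mean matrix $\mathcal A$ of (3) vanishes on $\mathcal C$, and the map it induces on the quotient by $\mathcal C$ is Hurwitz.*

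*Proof.* Put $K=D(P-I)$. The homogeneous ODE is
$$\theta_j\dot v^j=Kv^j-Jd,\qquad\dot J=\eta\sum_jw_j\theta_j\,e^\top\dot v^j.\tag{4}$$
Clearly $\mathcal A\mathcal C=0$.

*Step 1: zero is not an eigenvalue of the quotient.* Suppose $\mathcal A(v,J)\in\mathcal C$, say $Kv^j-Jd=\kappa_je$. Multiplying by $d_\pi^\top D^{-1}$ gives $\kappa_j=-J/(d_\pi^\top D^{-1}e)$ for every $j$. The last row of (4) gives $\sum_jw_j\kappa_j=0$. Hence $J=0$ and $Kv^j=0$, so $(v,J)\in\mathcal C$.

*Step 2: the characteristic equation.* Suppose that $\lambda\ne0$ is an eigenvalue with $\operatorname{Re}\lambda\ge0$. By conjugation, assume $\operatorname{Im}\lambda\ge0$. Define
$$G(z)=e^\top(z-K)^{-1}d.$$
An eigenvector satisfies $v^j=-J(\lambda\theta_j-K)^{-1}d$, so $J\ne0$. The last row of (4) becomes
$$\sum_jw_j\theta_jG(\lambda\theta_j)=-1/\eta.\tag{5}$$
The left side equals $h\sum_{|jh|\le U}\varphi(jh)$, where $\varphi(u)=e^{3u/2}\exp(-e^u)\,G(\lambda e^u)$. We show that it cannot be a negative real number.

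*Step 3: the sum is close to an integral.* Let $\omega=|\lambda|$. The vector $(\omega-K)^{-1}d$ is positive, so its norm is at most $G(\omega)$. The resolvent identity reads
$$(z-K)^{-1}d=\big[I+(\omega-z)(z-K)^{-1}\big](\omega-K)^{-1}d.$$
For $z$ in the sector of Lemma 4.5, it gives $|G(z)|\le15N^2(1+\omega/|z|)\,G(\omega)$. So $\varphi$ is analytic on the strip $|\operatorname{Im}u|\le1/(14N)$, and on that strip
$$|\varphi(u)|=O\big(N^2G(\omega)\,e^{-|\operatorname{Re}u|/2}\big)\tag{6}$$
with an absolute constant. Lemma A.3 bounds the error of the infinite trapezoidal sum, and (6) bounds the terms with $|jh|>U$. Together they give
$$\Big|h\sum_{|jh|\le U}\varphi(jh)-\int_{\mathbb R}\varphi\Big|=O\big(N^2(e^{-\pi U/7}+e^{-U/2})\big)\,G(\omega)\le\frac{G(\omega)}{10},\tag{7}$$
provided that $U_0$ is large enough.

*Step 4: the integral stays away from the negative axis.* The function $g(t)=e^\top\exp(tK)\,d$ is positive and bounded, and $G$ is its Laplace transform. For $\operatorname{Re}\lambda>0$, Fubini's theorem gives
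$$\int_{\mathbb R}\varphi=\int_0^\infty\theta^{1/2}e^{-\theta}G(\lambda\theta)\,d\theta=\frac{\sqrt\pi}2\int_0^\infty\frac{g(t)}{(1+\lambda t)^{3/2}}\,dt.$$
By (6) and dominated convergence, this also holds for $\operatorname{Re}\lambda=0$.

The factor $(1+\lambda t)^{-3/2}$ has argument in $[-3\pi/4,0]$. Its modulus is at least $(1+\omega t)^{-3/2}\ge\frac12e^{-\omega t}$. Hence
$$\operatorname{Re}\Big(e^{3\pi i/8}\int_{\mathbb R}\varphi\Big)\ge\frac{\sqrt\pi}4\cos\Big(\frac{3\pi}8\Big)G(\omega)>\frac{G(\omega)}{10}.$$
By (7), $e^{3\pi i/8}$ times the left side of (5) has positive real part. The same multiple of $-1/\eta$ has negative real part, which is a contradiction. ∎

Step 4 shows what the different speeds achieve. A single table responds through the kernel $e^{-\lambda t}$, whose phase can turn negative feedback into positive feedback. The mixture responds through $(1+\lambda t)^{-3/2}$, whose phase never reaches $\pi$.

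**Corollary 4.7.** *Multirate differential TD satisfies Assumptions 4.2 and 4.3. Under Assumption 4.1, on every ergodic problem and for every $\eta>0$, almost surely $J_t\to\bar J_\pi$ and each $v^j_t$ converges to a point of $\mathcal V_*$.*

*Proof.* The equilibria are exactly the points with $J=\bar J_\pi$ and all $v^j\in\mathcal V_*$, which gives Assumption 4.2. If $P=I$ and $r=0$, then $J$ decays exponentially in (4), which gives Assumption 4.3.

Adding an element of $\mathcal C$ to the iterate does not change any $\delta^j_t$. So the iterates modulo $\mathcal C$ follow a closed affine recursion. By Theorem 4.6 and Lemma A.1, they converge almost surely to the equilibrium.

Theorem 4.6 also shows that the whole space is $\mathcal C\oplus\operatorname{range}\mathcal A$. The sampled update direction, projected onto $\mathcal C$, is an affine function of the quotient iterate. Its coefficients have stationary mean zero, because the mean update lies in $\operatorname{range}\mathcal A$. By Lemma B.1, the $\mathcal C$-component converges too. ∎

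### 4.2 Few Tables Fail

**Theorem 4.8.** *Let a linear semi-gradient algorithm satisfy Assumptions 4.2 and 4.3, and let $\varepsilon\in(0,1]$. If*
$$N\ge25000\,k\min\{k,m\}/\varepsilon,$$
*then $\mathcal A(P,d)$ is unstable for some ergodic problem with $\max_sd_s\le(1+\varepsilon)\min_sd_s$.*

Fix an algorithm, $\varepsilon$ and $N$ as in the theorem. We may assume that no ergodic problem with uniform $d$ is unstable, since otherwise there is nothing to prove.

We use the following fact repeatedly. Let $d$ be uniform, and suppose $Pu=zu$ and $e^\top u=0$. Then the vectors with $x_s=u_s\xi$ and $y=0$ form an invariant subspace of $\mathcal A(P,d)$, on which
$$\mathcal A(P,d)\ \text{ acts as }\ \xi\mapsto\Phi(z)\xi/N.\tag{8}$$
Taking $P=zI+(1-z)ee^\top/N$, the uniqueness in Assumption 4.2 shows that $\Phi(z)$ is invertible for $z\in(0,1)$. Taking $P=I$, Assumption 4.3 shows that zero is semisimple for $\Phi(1)$.

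Let $\Pi$ be the projection onto $\mathcal N=\ker\Phi(1)$ along $\operatorname{range}\Phi(1)$. We complexify these spaces when needed. Define
$$C=\Pi\,\Phi'(1)|_{\mathcal N},\qquad b=\Pi\beta(1),\qquad A_1=\begin{pmatrix}\Phi(1)&B\\ \Psi(1)&H\end{pmatrix}.$$
Here $\mathcal N$ consists of the undiscounted directions of the tables, $C$ records their speeds, and $b$ records how rewards enter them.

**Lemma 4.9.** *$C$ is invertible, and each of its eigenvalues has argument in $[-\pi/N,\pi/N]$.*

*Proof.* Let $T$ be the cyclic shift on $\mathcal S$. For small $a\ge0$ and $\tau>0$, the matrix $I+a(T-I)+\tau(ee^\top/N-I)$ is an ergodic transition matrix. It has zero-sum eigenvectors with eigenvalues $1+\ell$, where $\ell=a(e^{\pm2\pi i/N}-1)-\tau$. These values include all small $\ell$ in the sector
$$|\arg(-\ell)|<\pi/2-\pi/N.$$
By (8), every eigenvalue of $\Phi(1+\ell)$ has nonpositive real part for such $\ell$.

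By Lemma A.2, the eigenvalues of $\Phi(1+\ell)$ near zero are those of $\ell C(\ell)$, where $C(\ell)$ is analytic and $C(0)=C$. Letting $\ell\to0$ along each ray of the sector proves the claim about arguments for every nonzero eigenvalue of $C$.

Suppose that $C$ is singular. Consider the eigenvalues of $\ell C(\ell)$ that come from the zero eigenvalue of $C$. Their sum is analytic and $O(\ell^2)$. It has nonpositive real part on a sector of opening greater than $\pi/2$, so it vanishes identically. Each of these eigenvalues is therefore purely imaginary on the sector.

Their product is then an analytic function that maps an open set into a line. It is constant, and it vanishes at $\ell=0$. This contradicts the invertibility of $\Phi(z)$ on $(0,1)$. ∎

The next lemma says that rewards do drive the undiscounted directions, and that the shared scalars can cancel the resulting drift. It plays the role of the internal model principle (Francis and Wonham, 1976).

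**Lemma 4.10.** *We have $b\ne0$ and $M'(1)C^{-1}b\in\operatorname{range}A_1$.*

*Proof.* Let $d$ be uniform and let $\nu$ be a positive, nonuniform distribution. Put $P=zI+(1-z)e\nu^\top$ with $z\in(0,1)$. This matrix acts as $z$ on $\ker\nu^\top$.

First take $r=e$. Since $\Phi(z)$ is invertible, the equilibrium tables are constant. So (2) gives $q(1)\in\operatorname{range}A_1$.

Next take $r$ with $\nu^\top r=0$ and $d^\top r=1$. Then $r/(1-z)\in\mathcal V_*$. An equilibrium has the form $x_s=x_0+r_s\xi$ with $\xi=-\Phi(z)^{-1}\beta(z)$, and Assumption 4.2 forces $c^\top\xi=1/(1-z)$.

Block inversion with respect to $\mathcal N\oplus\operatorname{range}\Phi(1)$ gives $\Phi(z)^{-1}=(z-1)^{-1}C^{-1}\Pi+O(1)$. Thus $(1-z)\xi\to C^{-1}b$ as $z\to1$. In particular $c^\top C^{-1}b=1$, so $b\ne0$.

Summing the table equations of (2) over $s$ and appending the equation for $y$ gives
$$A_1\binom{x_0+\xi}{y}+\big(M(z)-M(1)\big)\xi+q(z)=0.$$
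Letting $z\to1$ shows that $q(1)-M'(1)C^{-1}b\in\operatorname{range}A_1$. Since $q(1)\in\operatorname{range}A_1$, the claim follows. ∎

We now show that an oscillation hidden from two sums makes the whole algorithm unstable.

**Lemma 4.11.** *There are a linear map $E$ on $\mathcal N$ of rank at most $2\min\{k,m\}$ and a finite set $\Sigma\subset\mathbb R$ with the following property. Let $K$ be a generator, let $d>0$ be a distribution with $\sum_sd_s^2\notin\Sigma$, and let $\operatorname{Re}\lambda>0$. Suppose that vectors $a_s\in\mathcal N$ satisfy*
$$\lambda a_s=C(Ka)_s+d_sb\quad\text{for all }s,\tag{9}$$
$$E\sum_sa_s=0,\qquad E\sum_sd_sa_s=0.\tag{10}$$
*Then $\mathcal A(I+\tau D^{-1}K,d)$ is unstable for all small $\tau>0$.*

*Proof.* Expand this matrix as $\mathcal A_0+\tau\mathcal A'+O(\tau^2)$, where $\mathcal A_0=\mathcal A(I,d)$ and
$$\mathcal A'(x,y)=\Big(\big(\Phi'(1)(Kx)_s\big)_s,\ \Psi'(1)\textstyle\sum_s(Kx)_s\Big).$$
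Let $\Phi^\#$ be the inverse of $\Phi(1)$ on its range.

*Step 1: the kernel and range of $\mathcal A_0$.* From (2):

- $(x,y)\in\ker\mathcal A_0$ if and only if $(I-\Pi)x_s$ is independent of $s$ and $(\sum_sd_sx_s,\,y)\in\ker A_1$.
- $(g,g')\in\operatorname{range}\mathcal A_0$ if and only if $\Pi g_s/d_s$ is independent of $s$ and $(\sum_sg_s,\,g')\in\operatorname{range}A_1$.

For sufficiency in the second statement, put $\bar g=\sum_sg_s$ and solve $A_1(\bar x,y)=(\bar g,g')$. Then $x_s=\bar x+\Phi^\#(g_s/d_s-\bar g)$, together with $y$, is a preimage.

So the intersection of the kernel and the range consists of the pairs $(x,y)$ with $x_s=d_su+w$, where $u\in\mathcal N$, $w\in\operatorname{range}\Phi(1)$, and
$$\Big(\big(\textstyle\sum_sd_s^2\big)u+w,\ y\Big)\in\ker A_1,\qquad(u+Nw,\ y)\in\operatorname{range}A_1.$$
This homogeneous linear system in $(u,w,y)$ depends on $d$ only through $\sum_sd_s^2$, and it does so affinely. By Assumption 4.3, it has only the zero solution when $d$ is uniform. So it has only the zero solution whenever $\sum_sd_s^2$ lies outside a finite set $\Sigma$. For such $d$, zero is semisimple for $\mathcal A_0$.

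*Step 2: the map $E$.* For $\sigma\in\mathcal N$, the vector $\sigma-\Phi'(1)C^{-1}\sigma$ is annihilated by $\Pi$. We may therefore define
$$w(\sigma)=\Phi^\#\big(\sigma-\Phi'(1)C^{-1}\sigma\big),\qquad E\sigma=\begin{pmatrix}\Psi(1)\sigma\\ \Psi'(1)C^{-1}\sigma+\Psi(1)w(\sigma)\end{pmatrix}.$$
The rank of $E$ is at most $\min\{k,2m\}$. If $E\sigma=0$, then
$$\binom\sigma0-M'(1)C^{-1}\sigma=A_1\binom{w(\sigma)}0.\tag{11}$$

*Step 3: the eigenvalue.* Let $X=(a,0)$. It is nonzero because $b\ne0$, and it lies in $\ker\mathcal A_0$ by the second condition in (10).

Write $(\lambda-\mathcal A')X=(g,g')$ and $\sigma=\lambda\sum_sa_s$. Equation (9) gives $\Pi g_s=d_sb$ and $\sum_s(Ka)_s=C^{-1}(\sigma-b)$. Hence
$$\binom{\sum_sg_s}{g'}=\binom\sigma0-M'(1)C^{-1}\sigma+M'(1)C^{-1}b.$$
This vector lies in $\operatorname{range}A_1$ by (10), (11) and Lemma 4.10. By Step 1, $(\lambda-\mathcal A')X\in\operatorname{range}\mathcal A_0$. Lemma A.2 now gives an eigenvalue $\tau\lambda+o(\tau)$. ∎

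It remains to build the chain. We use directed cycles, which resonate, and transient states that feed into them. An algorithm with few tables cannot suppress the resonances of all long cycles. Lemma B.3 makes this quantitative.

**Lemma 4.12.** *There exist $K,d,\lambda,a$ that satisfy the hypotheses of Lemma 4.11, with $\max_sd_s\le(1+\varepsilon)\min_sd_s$.*

*Proof.* Conditions (9) and (10) are homogeneous in $(a,d)$, so we normalize $d$ only at the end. Choose an even integer $p$ with $192\pi k/\varepsilon<p\le606k/\varepsilon$, and put
$$\delta=\pi/p,\qquad\phi=\pi/2+\delta,\qquad\lambda=e^{i(\pi/2-2\delta)},\qquad F(z)=(\lambda-zC)^{-1}b.$$
Since $p\le N$, Lemma 4.9 shows that $F(\infty)=0$ and that the poles of $F$ have arguments in $[\phi-4\delta,\phi-2\delta]$. There are at most $k$ poles, counted with multiplicity.

Let $V$ be the complex span of the vectors $EC^jb$, $j\ge0$, and let $o=EF(0)$. All interiors below are relative to $V$.

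*Step 1: cycles.* A cycle with speed $\kappa>0$ and phase $\vartheta$ has states $j\in\mathbb Z/p\mathbb Z$ and jumps from $j$ to $j+1$ at rate $\kappa$. Its weights are
$$d_j=1+\tfrac\varepsilon4\cos\vartheta_j,\qquad\vartheta_j=\vartheta+2\pi j/p.$$
Put $z=\kappa(e^{2\pi i/p}-1)$. As $\kappa$ varies, $z$ covers the ray $\arg z=\phi$. On the cycle, (9) is solved by
$$a_j=F(0)+\tfrac\varepsilon8\big(e^{i\vartheta_j}F(z)+e^{-i\vartheta_j}F(\bar z)\big).$$
Let $\mathcal X\subset V$ be the set of all points $Ea_j$, over all speeds and phases.

*Step 2: $-2o$ is interior to the convex hull of $\mathcal X$.* Otherwise there is a nonzero complex linear functional $l$ on $V$ with $\operatorname{Re}l\ge-2\operatorname{Re}l(o)$ on $\mathcal X$. Put
$$f(z)=l(EF(z)),\qquad R(z)=\tfrac12\big(f(z)+\overline{f(\bar z)}\big).$$
The inequality says that $R(0)+\frac\varepsilon4\operatorname{Re}(e^{i\vartheta}R(z))\ge-2R(0)$ for all $\vartheta$. Hence
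$$|R(z)|\le12R(0)/\varepsilon\quad\text{on the ray }\arg z=\phi.$$

If $R(0)=0$, then $R\equiv0$. The two terms of $R$ have their poles in opposite half-planes and vanish at infinity, so $f\equiv0$. The Taylor coefficients of $f$ then show that $l$ vanishes on $V$, which is impossible.

So $R(0)>0$. Lemma B.3, applied to $R/R(0)$, gives $192k\delta/\varepsilon\ge1$. This contradicts the choice of $p$.

*Step 3: a few cycles suffice.* The real dimension of $V$ is at most $4\min\{k,m\}$. By Lemma A.4, we can select at most $8\min\{k,m\}$ cycles such that $-2o$ is interior to
$$\mathcal K=\operatorname{conv}\{Ea_s:s\text{ is a state of a selected cycle}\}.$$
If $V=\{0\}$, select any one cycle. The number of selected states is $N_0\le8p\min\{k,m\}\le N/5$.

Since $p$ is even, $\mathcal K$ is symmetric about $o$. So $0=\frac23o+\frac13(-2o)$ is interior to $\mathcal K$. For each selected state $s$, so is
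$$-\tfrac12Ea_s=\tfrac12(2o-Ea_s)+\tfrac12(-2o).$$

*Step 4: transient states cancel both sums.* Split the other $N-N_0$ states into two groups of sizes $N_1,N_2\ge2N_0$. Give their states the weights
$$d^{(1)}\in(1-\varepsilon/3,\,1-\varepsilon/4),\qquad d^{(2)}=1+\varepsilon/4.$$
The ratio of any two weights is then at most $1+\varepsilon$. The quantity $\sum_sd_s^2/(\sum_sd_s)^2$ is a nonconstant rational function of $d^{(1)}$, so we can choose $d^{(1)}$ to keep it outside $\Sigma$.

For each cycle state, write $d_s=t^{(1)}_sd^{(1)}+t^{(2)}_sd^{(2)}$ with $t_s^{(i)}\ge0$ and $t^{(1)}_s+t^{(2)}_s=1$. Both conditions in (10) hold if every state $s'$ of group $i$ satisfies
$$Ea_{s'}=Z_i:=-\frac1{N_i}\sum_{\text{cycle states }s}t^{(i)}_sEa_s.$$
The point $Z_i$ is a convex combination of $0$ and the points $-\frac12Ea_s$. By Step 3 it is interior to $\mathcal K$.

Let each state of group $i$ jump at rate $\kappa'$ to a cycle state drawn from a distribution $\nu^{(i)}$. No state jumps into either group, so the solution on the cycles is unchanged. Equation (9) gives
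$$a_{s'}=\sum_s\nu^{(i)}_s\tilde a_s,\qquad\tilde a_s=(\lambda+\kappa'C)^{-1}\big(d^{(i)}b+\kappa'Ca_s\big).$$
We have $E\tilde a_s\in V$, and $\tilde a_s\to a_s$ as $\kappa'\to\infty$. So, for large $\kappa'$, the interior point $Z_i$ lies in the convex hull of the points $E\tilde a_s$. Choose $\nu^{(i)}$ accordingly, and normalize $d$. ∎

*Proof of Theorem 4.8.* Lemmas 4.11 and 4.12 give a distribution $d$ and, for small $\tau$, a transition matrix $P=I+\tau D^{-1}K$ with $\mathcal A(P,d)$ unstable. Instability is an open condition. Mixing $P$ with a small multiple of $ee^\top/N$ therefore gives an unstable ergodic problem. ∎

**Corollary 4.13.** *On the problem of Theorem 4.8, let Assumption 4.1 hold with $\alpha_0$ sufficiently small. Then, for any rewards and for Lebesgue-almost every initial point, the iterates (1) are almost surely unbounded.*

*Proof.* Apply Lemma B.2 to the finite Markov chain of $n$-step trajectory segments. ∎

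Taking $\varepsilon=1$, every universally convergent algorithm satisfying Assumptions 4.2 and 4.3 has $k\min\{k,m\}>N/25000$. This completes the proof of Theorem 4.4.

## 5 Challenges and Open Problems

Theorem 4.4 leaves a factor of $\log^2N$ when $m$ is bounded. When $m$ is unrestricted, the answer lies between order $\sqrt N$ and order $N\log^2N$. We have not optimized the constants. We also do not know whether an algorithm that grows polynomially on the idle problem of Assumption 4.3 can converge on all ergodic problems with fewer tables.

The lower bound concerns the class in Definition 3.1. It does not cover algorithms that write to the successor state, single out a reference state, use nonlinear updates, or let the ratio of their learning rates tend to zero. It shows that a small, universally convergent method must use some such device or give up Assumption 4.2 or 4.3. The hard target chains may mix very slowly, so the bound is consistent with choosing $\eta$ from prior knowledge of the problem.

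Multirate differential TD shows that the lower bound is nearly tight, but it is too large to be a practical recommendation. It is open whether a few speeds suffice on natural families of chains, and whether the same idea stabilizes Differential Q-learning.

## 6 Related Work

**Average reward RL.** Tsitsiklis and Van Roy (1999) analyzed on-policy average reward TD. Abounadi et al. (2001), Wan et al. (2021) and Wan et al. (2024) proved convergence of off-policy methods with local clocks. Zhang et al. (2021) gave convergent gradient methods, which update the successor state and so lie outside our class.

**The role of the clock.** Chen and Nanda (2025) showed that undiscounted Q-learning generally misses its target without visit-dependent learning rates. The closest works are Blaser et al. (2026), who related the clock-free problem to $D$-stability, and Antrobius and Zhang (2026), who found an unstable instance of differential TD. The latter also use the scalar function $G$, up to signs, for a single table. Each of these works studies a specified algorithm. We know of no earlier lower bound for a class of average reward algorithms, or of an earlier universally convergent algorithm in our class.

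**Feedback and matrix stability.** Bierkens and Ran (2014) studied the stability of rank-one perturbations of singular $M$-matrices. Our lower bound uses two classical ideas from control: the internal model principle, and the attraction of closed-loop poles to right half-plane zeros under high gain. Middleton and Miller (2007) proved a limitation of a similar kind for plants with unknown delay. Our positive result resembles the stabilizing effect of distributed delays (Atay, 2003).

## 7 Conclusion

With a local clock, off-policy average reward evaluation needs one value and one counter per state. Without it, a linear semi-gradient algorithm with a bounded number of shared scalars needs $\tilde\Theta(N)$ numbers per state under our two conditions, and that many suffice. The divergence of differential TD is thus shared by every small algorithm of its kind, even in the tabular setting and under nearly uniform sampling.

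## Appendix A Mathematical Background

In both appendices, $\{Y_t\}$ is a finite irreducible Markov chain and Assumption 4.1 holds. We consider the recursion
$$X_{t+1}=X_t+\alpha_t\big(A(Y_t)X_t+u(Y_t)\big),\tag{12}$$
and write $\bar A,\bar u$ for the stationary means of $A,u$.

**Lemma A.1 (Liu et al., 2025, Corollary 8, affine case).** *If $\bar A$ is Hurwitz, then $X_t\to-\bar A^{-1}\bar u$ almost surely.*

**Lemma A.2 (Kato, 1995, Section II.2.3).** *Let $T(\tau)=T_0+\tau T_1+\cdots$ be an analytic matrix function, and let zero be semisimple for $T_0$. Let $\Pi_0$ be the projection onto $\ker T_0$ along $\operatorname{range}T_0$. For small $\tau$, the eigenvalues of $T(\tau)$ near zero are those of $\tau\tilde T(\tau)$, where $\tilde T$ is analytic and $\tilde T(0)=\Pi_0T_1|_{\ker T_0}$.*

**Lemma A.3 (Trefethen and Weideman, 2014, Theorem 5.1).** *Let $\varphi$ be analytic in the strip $|\operatorname{Im}u|<a$ and tend to zero uniformly there as $|u|\to\infty$. Suppose that the integral of $|\varphi|$ over each horizontal line in the strip is at most $L$. Then, for every $h>0$,*
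$$\Big|h\sum_{j\in\mathbb Z}\varphi(jh)-\int_{\mathbb R}\varphi\Big|\le\frac{2L}{e^{2\pi a/h}-1}.$$

**Lemma A.4 (Steinitz, 1916).** *An interior point of the convex hull of a set in $\mathbb R^q$, $q\ge1$, is interior to the convex hull of at most $2q$ points of that set.*

## Appendix B Technical Lemmas

The first two lemmas are standard, and we include their proofs for completeness.

**Lemma B.1.** *Let $f$ have stationary mean zero, and let $Z_t$ be determined by $Y_0,\dots,Y_{t-1}$. Suppose that, almost surely, $Z_t$ is bounded and $Z_{t+1}-Z_t=O(\alpha_t)$. Then $\sum_t\alpha_tf(Y_t)Z_t$ converges almost surely.*

*Proof.* Let $Q$ be the transition matrix of the chain, and solve $f=\hat f-Q\hat f$. Then
$$f(Y_t)=\big[\hat f(Y_t)-Q\hat f(Y_{t-1})\big]+\big[Q\hat f(Y_{t-1})-Q\hat f(Y_t)\big].$$
The first bracket contributes a martingale whose conditional variances are almost surely summable. The second contributes a convergent series by summation by parts, because $\alpha_tZ_t$ has bounded variation and tends to zero. ∎

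**Lemma B.2.** *Suppose that $\bar A$ is unstable and that every matrix $I+\alpha_tA(Y)$ is invertible. Then, for Lebesgue-almost every $X_0$, the iterates (12) are almost surely unbounded.*

*Proof.* By Lemma B.1, $\sum_t\alpha_t(A(Y_t)-\bar A)$ converges almost surely. Fix such a path. Divide time into consecutive blocks whose sums of learning rates tend to $1$, and let $T_i$ be the product of the matrices $I+\alpha_tA(Y_t)$ over block $i$. Partial products within a block are uniformly bounded and have increments $O(\alpha_t)$. Summation by parts and Gronwall's inequality give $T_i\to\exp(\bar A)$.

Choose $\varrho>1$ below the spectral radius of $\exp(\bar A)$ and different from the moduli of its eigenvalues. Split $X=X^++X^-$ according to the eigenvalues of modulus above and below $\varrho$. In adapted norms, and for all large $i$, the matrix $T_i$ preserves the cone $\{|X^-|\le|X^+|\}$ and multiplies $|X^+|$ by at least $\varrho$ on it.

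Since the earlier products are invertible, the homogeneous recursion has an unbounded solution. So the initial points with bounded iterates lie in a proper affine subspace. Fubini's theorem completes the proof. ∎

**Lemma B.3.** *Let $0<\delta\le1/10$ and $\phi=\pi/2+\delta$. Let $R$ be a rational function with real coefficients, $R(0)=1$ and $R(\infty)=0$. Suppose that its poles, counted with multiplicity, form at most $k$ pairs $z_j,\bar z_j$ with $\arg z_j\in[\phi-4\delta,\phi)$. If $|R|\le L$ on the ray $\arg z=\phi$, then $16Lk\delta\ge1$.*

*Proof.* Put $a=\pi/(2\phi)$ and $\zeta_j=z_j^a$. Then $0<\cos(\arg\zeta_j)\le4a\delta$. Define the Blaschke product
$$\mathcal B(\zeta)=\prod_j\frac{(\zeta-\zeta_j)(\zeta-\bar\zeta_j)}{(\zeta+\zeta_j)(\zeta+\bar\zeta_j)}.$$
It has modulus $1$ on the imaginary axis and equals $1$ at $0$ and at $\infty$.

For $t>0$, the $j$-th factor of $\mathcal B(t)$ lies in $[0,1]$ and differs from $1$ by at most $4t\operatorname{Re}\zeta_j/(t^2+|\zeta_j|^2)$. Rotating the contour of integration gives
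$$\begin{aligned}\int_0^\infty|1-\mathcal B(it)|^2\frac{dt}t&=2\operatorname{Re}\int_0^\infty\big(1-\mathcal B(it)\big)\frac{dt}t=2\int_0^\infty\big(1-\mathcal B(t)\big)\frac{dt}t\\&\le4\pi\sum_j\cos(\arg\zeta_j)\le16\pi ak\delta.\end{aligned}\tag{13}$$

Next, let $f$ be analytic on a closed sector $\theta_1\le\arg z\le\theta_2$ with the origin removed. Suppose that $f\to1$ at $0$ and $f\to0$ at $\infty$, at power rates. Cauchy's theorem applied to $f(z)/z$ gives
$$\int_0^\infty\big(f(te^{i\theta_2})-f(te^{i\theta_1})\big)\frac{dt}t=-i(\theta_2-\theta_1).$$
Apply this to $R$ on the sector $[\phi,\pi]$. Apply it also, on the sector $[0,\phi]$, to
$$R_1(z)=R(z)\,\mathcal B(z^a)\big(2-\mathcal B(z^a)\big),$$
which has no poles there. The function $R$ is real on the negative axis, and $R_1$ is real on the positive axis. Hence
$$\int_0^\infty\operatorname{Im}R(te^{i\phi})\frac{dt}t=\pi-\phi,\qquad\int_0^\infty\operatorname{Im}R_1(te^{i\phi})\frac{dt}t=-\phi.$$
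Subtract these identities and use $R-R_1=R\,(1-\mathcal B(z^a))^2$. With (13), we obtain
$$\pi\le L\int_0^\infty|1-\mathcal B(it^a)|^2\frac{dt}t\le16\pi Lk\delta.\qquad∎$$
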